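# Markets, income effects, and no regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when traders who learn by eliminating regret bring an exchange economy with income effects to Walrasian equilibrium. The traders have concave utilities and strictly positive endowments, and play a version of Shapley's market game. For marginal regrets, computed at the realized prices, we obtain an exact answer. On a class of utilities that contains the linear ones, all no-regret play is Walrasian on average, in every economy, if and only if each utility in the class obeys a logarithmic law of demand. The law holds whenever goods are normal gross substitutes. Under it, deterministic regret-matching leads to equilibrium at a time-average rate that does not depend on preferences. For ordinary payoff regrets, the Hannan equilibria of large markets are approximately Walrasian on average if utilities are convex in the logarithms of the quantities. For separable utilities with constant relative risk aversion, the resulting bound of 1 on risk aversion is sharp.

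*JEL classification:* C7, D5

*Keywords:* Exchange economies; Walrasian equilibrium; Gross substitutes; Market games; Regret-matching; Hannan set; Maximal domain

## 1. Introduction

Hart and Mas-Colell (2015) showed that, in a suitable trading game, no-regret dynamics lead to Walrasian outcomes when utilities are quasilinear. They also gave examples with income effects where their game has non-Walrasian correlated equilibria, and they closed by asking about other well-behaved economies, in particular those with gross substitutes. In this paper we identify, for a classical market game and a natural notion of regret, the largest class of preferences containing the linear ones on which no regret implies Walrasian equilibrium.

Section 2 presents the economy, in which utilities are concave and endowments are strictly positive. Section 3 presents the game. Each trader chooses the fraction of his income to spend on each good, and prices equate spending with the value of supply. We consider two kinds of regret. The *marginal regret* for a good measures, at the realized prices, the benefit from having spent slightly more on it. It depends only on ordinal preferences. The *payoff regret* is the usual one, which defines Hannan equilibria.

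In Section 4 we state the main result. The dividing line is a *logarithmic law of demand*: a consumer's average purchases must cost at least his income when valued at the geometric mean of the prices he faced. The law holds when goods are normal gross substitutes, and it also allows some complementarity.

Section 5 shows that, under the law, every play with vanishing marginal regrets has nearly Walrasian prices in most periods, and a Walrasian average allocation in the limit. The traders may all use different learning rules, and the error bounds do not depend on their preferences. Section 6 provides a deterministic regret-matching strategy that eliminates these regrets. When the law holds and the equilibrium is interior, it makes the outcomes converge period by period.

Section 7 proves the converse. Any one trader who violates the law can be placed in an economy, with additional goods and linear traders, where play cycles forever without regret and is never Pareto efficient.

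Section 8 deals with payoff regrets, taking each trader's influence on prices into account. Attitudes to risk now matter. If utilities are convex in the logarithms of the quantities and traders are small, every Hannan equilibrium, and hence every correlated equilibrium, is approximately Walrasian on average. For separable utilities the condition says that relative risk aversion is at most 1, and this bound cannot be raised.

The closest earlier work is Cheung et al. (2025). The inequality that we call the logarithmic law of demand is their Lemma 13, where it is derived from gross substitutability and normality. They use it to prove convergence of one particular rule, proportional response, with a rate when incomes are fixed. For exchange economies they prove that the allocations of a "lazy" variant converge. (See also Wu and Zhang, 2007, and Brânzei et al., 2021.) We show that the same inequality governs all no-regret play in exchange economies, and that it is necessary.

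For markets with fixed incomes, Kolumbus et al. (2023) study no-swap-regret dynamics with linear utilities, and Cole and Tao (2016) obtain welfare bounds in large markets. The use of logarithmic prices to reveal convexity goes back to Nenakov and Primak (1983) and Jain (2007). Our converse has the form of the maximal-domain theorem of Gul and Stacchetti (1999). Auxiliary linear traders are used, for a different purpose, by Chen et al. (2017).

## 2. The economic model

An economy $\mathcal E$ has traders $N=\{1,\dots,n\}$ and goods $M=\{1,\dots,m\}$. Trader $i$ has an endowment $e^i\gg0$, a nonempty set $K^i\subset M$ of *desired* goods, and a utility function $u^i:\mathbb R_+^{K^i}\to[-\infty,\infty)$. He is indifferent to the other goods. Each good is desired by someone. All utility functions $u$ in this paper satisfy the following:

- $u$ is continuous, concave, and nondecreasing.
- $u(x)>u(0)$ for $x\gg0$, and $u$ is strictly increasing in each desired good at every $x$ with $u(x)>u(0)$.

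We choose units so that $\sum_i e^i_k=1$ for every good $k$, and take price vectors in the unit simplex $\Delta$. None of our conditions depends on these normalizations. The incomes $I^i=p\cdot e^i$ then sum to 1. Put
$$\mu^i:=\min_k e^i_k,\qquad \mu:=\sum_i\mu^i\in(0,1].$$

For $q\gg0$, let $D^i(q)$ be the set of maximizers of $u^i$ subject to $q\cdot x\le1$. Such bundles exhaust the budget and contain no undesired goods. The correspondence $D^i$ is upper hemicontinuous, with nonempty, convex, compact values.

An *allocation* is a list of bundles $x^i\ge0$ with $\sum_i x^i=\sum_i e^i$. A *Walrasian equilibrium* is a price vector $p^*$ together with an allocation $x^*$ at which every trader maximizes utility on his budget set. Equilibria exist (Debreu, 1959), and our assumptions imply $p^*\gg0$. We write $I^{*i}:=p^*\cdot e^i$.

For positive probability vectors let $\mathrm{KL}(p\|p'):=\sum_kp_k\log(p_k/p'_k)$, which is at least $\|p-p'\|_1^2/2$. Random variables appear in bold type. The *geometric mean* of a positive random vector $\mathbf p$ is $\mathbb G[\mathbf p]:=(\exp\mathbb E[\log\mathbf p_k])_k$. Since $\log(p\cdot e)$ is convex in $(\log p_k)_k$, Jensen's inequality gives
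$$\mathbb E[\log(\mathbf p\cdot e)]\ge\log(\mathbb G[\mathbf p]\cdot e). \tag{1}$$

## 3. The market game

An action of trader $i$ is a vector $b^i\in\Delta$ of *spending shares*. A profile $b=(b^i)_{i\in N}$ determines prices $p\in\Delta$ and bundles $x^i$ through
$$p_k=\sum_i b^i_k\,(p\cdot e^i),\qquad x^i_k=\frac{b^i_k\,(p\cdot e^i)}{p_k}. \tag{2}$$
If $p_k=0$, we put $x^i_k=e^i_k$. The payoff of $i$ is $u^i(x^i)$.

This is the version of Shapley's "windows" game (Sahi and Yao, 1989; cf. Shapley and Shubik, 1977) in which all endowments are offered for sale. Every profile yields an allocation at which all budgets balance. Conversely, any allocation that balances all budgets at prices $p\gg0$ is the outcome of the shares $b^i_k=p_kx^i_k/I^i$. The next lemma shows that prices are well defined, and that small traders have little effect on them.

**Lemma 1.** *The price equations in (2) have a unique solution $p\in\Delta$. If trader $i$ alone changes his action, the new prices $\tilde p$ satisfy $\|\tilde p-p\|_1\le2I^i/\mu$.*

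**Proof.** The equations read $p=pP$ for the stochastic matrix $P_{jk}=\sum_ie^i_jb^i_k$. If $\sum_jd_j=0$, then $(dP)_k=\sum_{i,j}d_j(e^i_j-\mu^i)b^i_k$, and so $\|dP\|_1\le(1-\mu)\|d\|_1$. Thus $P$ is a contraction of $\Delta$. For the second claim, take norms in $\tilde p-p=(\tilde p-p)\tilde P+I^i(\tilde b^i-b^i)$. □

### 3.1. Marginal regrets

A *valuation* of trader $i$ at the bundle $x^i$ is a vector $q^i\in\mathbb R^{K^i}_{++}$ such that the restriction of $x^i$ to $K^i$ belongs to $D^i(q^i)$. If $x^i$ contains some of every desired good, a normalized supergradient is a valuation. If moreover $u^i$ is differentiable there, the valuation is unique and equals $\nabla u^i(x^i)/(x^i\cdot\nabla u^i(x^i))$.

The *return* of a good $k\in K^i$ is
$$\rho^i_k:=\frac{q^i_kI^i}{p_k},$$
the ratio of what the good is worth to $i$ to what it costs. In the differentiable case, moving a small fraction of the budget to good $k$, at the prices $p$, raises utility at the rate $(\rho^i_k-1)\,x^i\cdot\nabla u^i(x^i)$. So $\rho^i_k-1$ is the marginal gain, measured as a proportion of income. Since $q^i\cdot x^i=1$,
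$$\sum_{k\in K^i}b^i_k\rho^i_k=1. \tag{3}$$

A *play* is a sequence of action profiles $b_t$, $t=1,2,\dots$, with prices $p_t\gg0$, together with a valuation $q^i_t$ at each bundle $x^i_t$. Prices are positive and valuations exist whenever everyone spends something on each good he desires. The *marginal regret* of $i$ for $k\in K^i$ is
$$R^i_T(k):=\frac1T\sum_{t=1}^T\log\rho^i_{t,k}.$$
The play has *no regret* if $\limsup_TR^i_T(k)\le0$ for all $i$ and all $k\in K^i$. We write $\bar x_T:=\frac1T\sum_{t\le T}x_t$ for the time-average allocation.

**Remark.** One could average $\rho-1$ instead of $\log\rho$, as with the linearized regrets of online optimization (Zinkevich, 2003). Because $\log\rho\le\rho-1$, our positive results hold for that definition too. The counterexample of Section 7 has no regret under either definition.

### 3.2. Payoff regrets

A random profile $\mathbf b$ is an *$\varepsilon$-Hannan equilibrium* (Hannan, 1957) if
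$$\mathbb E[u^i(x^i(\mathbf b))]\ge\mathbb E[u^i(x^i(c,\mathbf b^{-i}))]-\varepsilon\qquad\text{for all }i\in N,\ c\in\Delta.$$
Here prices are recomputed after the deviation. For $\varepsilon=0$ we speak of a *Hannan equilibrium*. All Nash and correlated equilibria are of this kind.

The replica $\mathcal E^\nu$ has $\nu$ copies of each trader. A profile of $\mathcal E$ can be played in $\mathcal E^\nu$ by letting all copies act alike, and it yields the same relative prices and the same bundles.

**Lemma 2.** *Let $\mathbf b$ take finitely many values, all with positive prices, and put*
$$V^i:=\max_{c\in\Delta}\mathbb E\big[u^i\big((c_k\mathbf I^i/\mathbf p_k)_k\big)\big].$$
*If $\mathbb E[u^i(\mathbf x^i)]\ge V^i$ for all $i$, then $\mathbf b$ is an $\varepsilon_\nu$-Hannan equilibrium of $\mathcal E^\nu$ with $\varepsilon_\nu\to0$. If all these inequalities are strict, it is a Hannan equilibrium of $\mathcal E^\nu$ for all large $\nu$.*

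**Proof.** Replication leaves $\mu$ unchanged and divides each trader's share of income by $\nu$. By Lemma 1, a deviation moves prices by $O(1/\nu)$. Hence, along any sequence of deviations $c_\nu\to c$, the deviator's bundle converges to $(c_k\mathbf I^i/\mathbf p_k)_k$. By compactness of $\Delta$ and continuity of $u^i$, the supremum of his deviation payoffs has upper limit at most $V^i$. □

## 4. The logarithmic law of demand

A utility function, with desired goods $K$ and demand $D$, obeys the *logarithmic law of demand* if

**(L)** For all $q,q'\in\mathbb R^K_{++}$, $x\in D(q)$, and $x'\in D(q')$,
$$q'\cdot x-1\ \ge\ \sum_{k\in K}q'_kx'_k\log\frac{q'_k}{q_k}.$$

Replacing $\log t$ by its lower bound $1-1/t$ gives the ordinary law of demand, $(q-q')\cdot(x-x')\le0$. Our main result is as follows.

**Theorem 3.** *Let $\mathcal U$ be a class of utility functions that contains all the linear ones. The following are equivalent, where economies may have any finite numbers of traders and goods.*

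*(i) Every $u\in\mathcal U$ satisfies (L).*

*(ii) In every economy with utilities in $\mathcal U$, and for every no-regret play, $\bar x_T$ converges to the set of Walrasian allocations.*

*(iii) In every economy with utilities in $\mathcal U$, and for every no-regret play, all limit points of $\bar x_T$ are Pareto efficient.*

That (i) implies (ii) is part of Theorem 6 below. That (ii) implies (iii) is the first welfare theorem, and that (iii) implies (i) follows from Theorem 9. We first restate (L) and see which preferences satisfy it.

**Lemma 4.** *Condition (L) holds if and only if $\mathbb G[\mathbf q]\cdot\mathbb E[\mathbf x]\ge1$ for every random pair with $\mathbf x\in D(\mathbf q)$ that is defined on finitely many equally likely states.*

**Proof.** Given (L), take $q'=\mathbb G[\mathbf q]$ and average over the states. The right-hand side averages to 0.

Conversely, suppose that $(q,x)$ and $(q',x')$ violate (L), and give them probabilities $\theta$ and $1-\theta$. At $\theta=0$ the product $\mathbb G[\mathbf q]\cdot\mathbb E[\mathbf x]$ equals 1, and its derivative in $\theta$ is $q'\cdot x-1-\sum_kq'_kx'_k\log(q'_k/q_k)<0$. Take $\theta>0$ small and rational. □

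A single-valued demand has *gross substitutes* if raising some prices never lowers the demand for a good whose price is unchanged. Goods are *normal* if $D(\tau q)\le D(q)$ for all $\tau\ge1$. We will also use a cardinal condition:

**(C)** The function $\xi\mapsto u\big((\exp\xi_k)_k\big)$ is convex on $\mathbb R^K$.

**Proposition 5.** *Condition (L) holds (a) if goods are normal gross substitutes, and (b) if $u$ satisfies (C).*

Part (a) is due to Cheung et al. (2025, Lemma 13). We include a short proof.

**Proof.** (a) Put $t_k:=q'_k/q_k$, and view the shares $w_k:=q_kx_k$ and $w'_k:=q'_kx'_k$ as probability measures on $K$. Fix $\tau>1$, and let $S:=\{k:t_k>\tau\}$. Let $\hat q$ equal $\tau q$ on $S$ and $q'$ off $S$, and let $\hat w$ be the shares at $\hat q$.

Passing from $\hat q$ to $q'$ raises only prices in $S$. Spending off $S$ therefore does not fall, and so $w'(S)\le\hat w(S)$. Passing from $\hat q$ to $\tau q$ raises only prices off $S$, and so $D_k(\hat q)\le D_k(\tau q)$ for $k\in S$. Together with normality, this gives
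$$w'(t>\tau)\le\sum_{k\in S}\tau q_kD_k(\tau q)\le\tau\,w(t>\tau). \tag{4}$$
Exchanging $q$ and $q'$ gives $w(t<\tau)\le w'(t<\tau)/\tau$ for $\tau<1$. Therefore
$$\begin{aligned}q'\cdot x-1=\sum_kw_k(t_k-1)&=\int_1^\infty w(t>\tau)\,d\tau-\int_0^1w(t<\tau)\,d\tau\\&\ge\int_1^\infty w'(t>\tau)\frac{d\tau}\tau-\int_0^1w'(t<\tau)\frac{d\tau}\tau=\sum_kw'_k\log t_k.\end{aligned}$$

(b) We use Lemma 4. Put $\bar q:=\mathbb G[\mathbf q]$ and suppose that $\bar q\cdot\mathbb E[\mathbf x]<1$. Choose $y\gg\mathbb E[\mathbf x]$ with $\bar q\cdot y=1$. The bundle $\mathbf y:=(y_k\bar q_k/\mathbf q_k)_k$ is affordable at $\mathbf q$, and $\mathbb G[\mathbf y]=y$. Concavity, optimality, and (C) give in turn
$$u(\mathbb E[\mathbf x])\ge\mathbb E[u(\mathbf x)]\ge\mathbb E[u(\mathbf y)]\ge u(y),$$
which contradicts monotonicity. □

**Remarks.** *(a)* Condition (C) holds for linear and Cobb–Douglas utilities, and for CES utilities, homogeneous of degree one, with elasticity of substitution above 1. For a smooth separable utility $\sum_ku_k(x_k)$ it says that $-su_k''(s)/u_k'(s)\le1$. It also holds for $x_1+(\sqrt{x_2}+\sqrt{x_3})^2$, where goods 2 and 3 are not gross substitutes.

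*(b)* If $f$ is a utility function that is homogeneous of degree one, differentiable in the interior, and has gross substitutes, then $\log f$ satisfies (C), and hence so does $f$. Indeed, the first inequality in (4) holds for all $\tau>0$, and its right-hand side now equals $w(t>\tau)$. Thus $(w'-w)\cdot\log t\le0$, and for interior bundles
$$(w'-w)\cdot(\log x'-\log x)=(w'-w)\cdot(\log w'-\log w)-(w'-w)\cdot\log t\ge0.$$
Since $w$ is the gradient of $\log f$ with respect to $\log x$, convexity follows.

## 5. No regret and Walrasian equilibrium

Given a play, let $\bar p_T$ be the geometric mean of $p_1,\dots,p_T$, rescaled to lie in $\Delta$.

**Theorem 6.** *Let all utilities satisfy (L), let $p^*$ be a Walrasian price vector, and suppose that all marginal regrets at time $T$ are at most $\varepsilon$. Then:*

*(i) The prices satisfy*
$$\frac1T\sum_{t=1}^T\mathrm{KL}(p^*\|p_t)\le\frac\varepsilon\mu.$$

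*(ii) If $0<\varepsilon<1$, each trader $i$ has a bundle $y^i$ that is optimal for the income $\bar p_T\cdot e^i$ at some prices (depending on $i$) within a factor $1\pm\sqrt\varepsilon$ of $\bar p_T$ in every coordinate, such that*
$$\sum_i\sum_k\bar p_{T,k}\,|y^i_k-\bar x^i_{T,k}|\le\sqrt\varepsilon.$$

*In particular, $p^*$ is unique, and along every no-regret play $\bar p_T\to p^*$ and $\bar x_T$ converges to the set of Walrasian allocations.*

Part (i) rests on a one-period inequality: whenever prices are not Walrasian, the goods that traders buy in equilibrium have high returns on average. Fix an equilibrium $(p^*,x^*)$ and put $w^i_k:=p^*_kx^{*i}_k$. These weights vanish off $K^i$, and their marginals are $p^*$ and $I^*$.

**Lemma 7.** *Under (L), in every period of a play,*
$$\sum_i\sum_{k\in K^i}w^i_k\log\rho^i_k\ \ge\ \mu\,\mathrm{KL}(p^*\|p).$$

**Proof.** Apply (L) to trader $i$ with $(q,x)=(q^i,x^i)$ and $(q',x')=(p^*/I^{*i},x^{*i})$. Counting his undesired goods only increases the left-hand side. Since $q^i_k=\rho^i_kp_k/I^i$, we get
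$$p^*\cdot x^i-I^{*i}\ge\sum_{k\in K^i}w^i_k\left[\log\frac{p^*_k}{p_k}-\log\frac{I^{*i}}{I^i}-\log\rho^i_k\right].$$
The left-hand sides sum to 0 by feasibility, and so
$$\sum_{i}\sum_{k\in K^i}w^i_k\log\rho^i_k\ge\mathrm{KL}(p^*\|p)-\mathrm{KL}(I^*\|I). \tag{5}$$
Now $I^i=\mu^i+\sum_k(e^i_k-\mu^i)p_k$, and likewise for $I^{*i}$. By the log-sum inequality,
$$I^{*i}\log\frac{I^{*i}}{I^i}\le\sum_k(e^i_k-\mu^i)\,p^*_k\log\frac{p^*_k}{p_k}.$$
Summing over $i$ gives $\mathrm{KL}(I^*\|I)\le(1-\mu)\mathrm{KL}(p^*\|p)$. □

With fixed incomes the last term of (5) is absent, and (5) is Lemma 12 of Cheung et al. (2025). In an exchange economy that term measures the redistribution caused by wrong prices. It cannot prevail, because the distribution of income is a garbling of the price vector.

**Proof of Theorem 6.** (i) Average Lemma 7 over time.

(ii) Let $\mathbb E$ denote the average over $t\le T$. Fix a trader and drop the indices $i$ and $T$. Put $\hat q:=\bar p/(\bar p\cdot e)$. The bound on the regrets and (1) give, for each desired good $k$,
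$$\mathbb E[\log\mathbf q_k]\le\varepsilon+\mathbb E[\log\mathbf p_k]-\mathbb E[\log(\mathbf p\cdot e)]\le\varepsilon+\log\hat q_k.$$
Take any $q'\in\mathbb R^M_{++}$ and $y\in D(q')$. Averaging (L) over time, and using $\log t\ge1-1/t$, we obtain
$$q'\cdot\bar x-1\ge\sum_kq'_ky_k\log\frac{q'_k}{\hat q_k}-\varepsilon\ge1-\hat q\cdot y-\varepsilon.$$
Since $q'\cdot y=1$, this can be written as
$$(q'-\hat q)\cdot(y-\bar x)\le\hat q\cdot\bar x-1+\varepsilon. \tag{6}$$

Let $Q:=\{q:|q_k-\hat q_k|\le\sqrt\varepsilon\,\hat q_k\text{ for all }k\}$. By Kakutani's theorem there is a pair $(q',y)$ such that $y\in D(q')$ and $q'$ maximizes $q\cdot(y-\bar x)$ over $Q$. For this pair the left-hand side of (6) equals $\sqrt\varepsilon\sum_k\hat q_k|y_k-\bar x_k|$. Multiply (6) by $\bar p\cdot e^i$ and sum over the traders. The right-hand sides add up to $\varepsilon$, which proves (ii).

Repeating any Walrasian outcome gives a play with zero regrets, so (i) shows that $p^*$ is unique. The coordinates of the geometric mean of the $p_t$ sum to at most 1, and hence $\mathrm{KL}(p^*\|\bar p_T)$ is at most the average in (i). Along a no-regret play we thus have $\bar p_T\to p^*\gg0$. By (ii) and upper hemicontinuity, every limit point of $\bar x_T$ is an allocation that consists of demands at $p^*$. □

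## 6. Deterministic regret-matching

Regret-matching (Hart and Mas-Colell, 2000) chooses actions with probabilities proportional to their positive regrets. A trader has no need to randomize, since he can divide his budget in these proportions. We add a floor, so that no desired good is abandoned.

Let $L^i_{T,k}:=TR^i_T(k)$ be the cumulative regret, with $L^i_{0,k}=0$. Trader $i$ uses *regret-matching* if he spends nothing outside $K^i$ and
$$b^i_{T+1,k}=\frac{\max\{L^i_{T,k},4\}}{\sum_{j\in K^i}\max\{L^i_{T,j},4\}}\qquad(k\in K^i). \tag{7}$$
This requires only his income, the past prices, and his own marginal rates of substitution at the bundles he received. No bound on prices or on marginal utilities is assumed.

**Theorem 8.** *(i) If trader $i$ uses regret-matching, then $R^i_T(k)\le6\sqrt{m/T}$ for all $T$ and all $k\in K^i$, whatever the others do. Hence, if all utilities satisfy (L) and all traders use regret-matching, Theorem 6 applies with $\varepsilon=6\sqrt{m/T}$.*

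*(ii) In the latter case, suppose also that in some Walrasian equilibrium every trader spends a share of at least $s>0$ on each good he desires. Then*
$$\sum_{t=1}^\infty\mathrm{KL}(p^*\|p_t)\le\frac2{\mu s},$$
*so that $p_t\to p^*$. Moreover, $x_t$ converges to the set of Walrasian allocations.*

**Proof.** Fix a trader. Let $\beta_{T,k}:=\max\{L_{T,k},4\}$ and $g_{t,k}:=\sqrt{\rho_{t,k}}-1$, so that $\log\rho_{t,k}\le2g_{t,k}$. Write $\beta=\beta_T$ and $g=g_{T+1}$. Since $b_{T+1}$ is proportional to $\beta$, identity (3) says that $\sum_k\beta_k(2g_k+g_k^2)=0$. As $\beta_k\ge4$,
$$\sum_k(4\beta_kg_k+4g_k^2)=\sum_k(4-2\beta_k)g_k^2\le-4\|g\|_2^2. \tag{8}$$
This is the condition of Blackwell (1956), with enough slack to absorb the unbounded quadratic term.

(i) We have $\beta_{T+1,k}\le\max\{\beta_k+2g_k,4\}$, and so $\beta_{T+1,k}^2\le(\beta_k+2g_k)^2+16$. By (8), $\|\beta_{T+1}\|_2^2\le\|\beta_T\|_2^2+16m$. Therefore $L_{T,k}\le4\sqrt{m(T+1)}\le6\sqrt{mT}$.

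(ii) Let $\phi(L):=\max_{c\ge4}(2cL-c^2)$. This function is increasing, and its derivative $2\max\{L,4\}$ has Lipschitz constant 2. Hence
$$\phi(L_{T+1,k})\le\phi(L_{T,k}+2g_k)\le\phi(L_{T,k})+4\beta_kg_k+4g_k^2.$$
By (8) and $\phi(0)<0$, it follows that $\sum_k\phi(L_{T,k})\le-4\sum_{t\le T}\|g_t\|_2^2$.

Put $\lambda:=4/s$. For trader $i$ and good $k\in K^i$, take $c=\lambda w^i_k/I^{*i}\ge4$ in the definition of $\phi$. This gives
$$2\lambda\sum_{k\in K^i}\frac{w^i_k}{I^{*i}}L^i_{T,k}+4\sum_{t\le T}\|g^i_t\|_2^2\le\lambda^2.$$
Multiply by $I^{*i}$, sum over $i$, and apply Lemma 7:
$$2\lambda\mu\sum_{t\le T}\mathrm{KL}(p^*\|p_t)+4\sum_iI^{*i}\sum_{t\le T}\|g^i_t\|_2^2\le\lambda^2.$$
This proves the bound on prices. It also shows that all returns tend to 1, so that $q^i_t\to p^*/I^{*i}$ on $K^i$. Since $x^i_t\in D^i(q^i_t)$, every limit point of $x_t$ is Walrasian. □

**Remark.** In our game, proportional response is the rule $b^i_{t+1,k}=b^i_{t,k}\rho^i_{t,k}$. Started from equal shares on $K^i$, it gives $\exp(L^i_{T,k})=|K^i|\,b^i_{T+1,k}\le m$. It is thus a no-regret rule, and it may be used by some traders while others use (7). If all use it and (L) holds, Theorem 6 yields $\sum_t\mathrm{KL}(p^*\|p_t)\le(\log m)/\mu$.

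## 7. The law is necessary

**Theorem 9.** *Let $u$ violate (L). Then there is an economy, with one trader whose utility is $u$ and finitely many traders with linear utilities, that has a periodic no-regret play whose allocation is Pareto inefficient in every period, and also on average over a cycle. If $u$ has single-valued demand, the uniform distribution on the cycle is moreover a Hannan equilibrium of every sufficiently large replica.*

By Lemma 4, such a trader can lose value, measured at geometric-mean prices, while optimizing in every period. We will show that this loss can be shared out among counterparties so that none of them has any regret. Each counterparty trades between two goods whose prices move almost together.

Call a trader *content* at a random outcome if $\mathbb E[\boldsymbol\rho^i_k]<1$ for every $k\in K^i$ and $\mathbb E[u^i(\mathbf x^i)]>V^i$, with $V^i$ as in Lemma 2.

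**Proposition 10.** *Let $u$ have desired goods $K$. Let $\mathbf q\in\mathbb R^K_{++}$ and $\mathbf x\in\mathbb R^K_+$ be defined on finitely many equally likely states, with $\mathbf q\cdot\mathbf x=1$ and $\mathbb G[\mathbf q]\cdot\mathbb E[\mathbf x]<1$. Then there are an economy and a random profile with positive prices, on finitely many equally likely states, such that:*

*(i) Trader 1 has utility $u$. The prices of the goods in $K$, divided by his income, are $\mathbf q$, and his bundle is $\mathbf x$.*

*(ii) All other traders have linear utilities and are content.*

*(iii) The allocation is Pareto inefficient in every state and in expectation.*

**Proof.** In this proof we do not normalize prices or total endowments. Let $\Omega_0$ be the given state space; the hypotheses imply $|\Omega_0|\ge2$. Choose units so that $\mathbb G[\mathbf q]=(1,\dots,1)$. Add a good 0 with price 1, and endow trader 1 with one unit of it.

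We describe each good $k$ by its reciprocal price $\mathbf h_k:=1/\mathbf p_k$. The goods in $K_0:=K\cup\{0\}$ then lie in
$$\mathcal H_0:=\{\mathbf h:\Omega_0\to\mathbb R_{++}\ :\ \mathbb E[\log\mathbf h]=0\}.$$

A *flow* $\mathbf f$ on an edge $j\to k$ is a trade that sells $\mathbf f$ dollars' worth of good $j$ and spends the proceeds on good $k$. It may take either sign. Its *gain* is $\mathbb E[\mathbf f(\mathbf h_k-\mathbf h_j)]$. A system of flows clears the markets if the net inflow is $\mathbf d_0:=1$ at good 0, is $\mathbf d_k:=-\mathbf q_k\mathbf x_k$ at each $k\in K$, and is zero at any other good. Every such system has the same total gain,
$$\sum_{k\in K_0}\mathbb E[\mathbf d_k\mathbf h_k]=1-\sum_{k\in K}\mathbb E[\mathbf x_k]>0. \tag{9}$$

*Step 1: Clearing the markets with a positive gain on every edge.* Add two goods $A$ and $B$, with $\mathbf h_A,\mathbf h_B\in\mathcal H_0$ distinct from each other and from the $\mathbf h_k$, $k\in K_0$. The edges are $A\to B$, and $B\to k$ and $k\to A$ for each $k\in K_0$. Put the flow $\mathbf d_k$ on $B\to k$, and zero on the other edges. Since $\sum_k\mathbf d_k=0$, the markets clear. They still clear after any flow $\mathbf c_k$ is added around each triangle $A\to B\to k\to A$.

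Because $\mathbb E[\log\mathbf h]$ is strictly concave, no three points of $\mathcal H_0$ are collinear. Thus $\mathbf h_k-\mathbf h_B$ and $\mathbf h_A-\mathbf h_k$ are linearly independent, and $\mathbf c_k$ can be chosen to give any prescribed gains on $B\to k$ and $k\to A$. Make all these gains positive and small. By (9), the gain on $A\to B$ is then positive too.

Finally, perturb the $\mathbf c_k$ slightly so that, on each edge, $\mathbf f\mathbf h$ is nonconstant for both endpoints $\mathbf h$. This is possible because each such requirement excludes only a proper affine subspace of choices of $(\mathbf c_k)_k$.

*Step 2: Spreading each gain along a path.* Split each state into two equally likely ones, distinguished by a sign $\boldsymbol\sigma=\pm1$. Let $\mathcal H$ be the analogue of $\mathcal H_0$ on the enlarged state space. Consider an edge from $\mathbf h$ to $\mathbf h'$ with flow $\mathbf f$. We join $\mathbf h$ to $\mathbf h'$ by three consecutive smooth compact arcs $\mathbf h(s)$ in $\mathcal H$, along which
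$$\mathbb E[\mathbf f\,\dot{\mathbf h}(s)]>0. \tag{10}$$

Put $\mathbf v:=\mathbf f\mathbf h-\mathbb E[\mathbf f\mathbf h]$ and $\mathbf v':=\mathbf f\mathbf h'-\mathbb E[\mathbf f\mathbf h']$. The first arc is $\mathbf h\exp(s(\boldsymbol\sigma+\mathbf v))$ for $0\le s\le s_0$. The last arc is $\mathbf h'\exp(s(\boldsymbol\sigma-\mathbf v'))$, traversed from $s=s_0$ to $s=0$. Both lie in $\mathcal H$. At $s=0$ the derivatives in (10), taken in the direction of travel, are $\mathrm{Var}(\mathbf f\mathbf h)>0$ and $\mathrm{Var}(\mathbf f\mathbf h')>0$. So (10) holds on both arcs when $s_0$ is small.

For $\mathbf a:\Omega_0\to\mathbb R_{++}$ with $\mathbb E[\log\mathbf a]>0$, define
$$\ell(\mathbf a):=\mathbf a\left(1+\boldsymbol\sigma\sqrt{1-\exp(-2\mathbb E[\log\mathbf a])}\right).$$
The map $\ell$ is smooth on a convex domain, takes values in $\mathcal H$, and satisfies $\mathbb E[\mathbf f\ell(\mathbf a)]=\mathbb E[\mathbf f\mathbf a]$. The inner endpoints of the two arcs are $\ell(\mathbf a)$ and $\ell(\mathbf a')$, where
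$$\mathbf a=\mathbf h\exp(s_0\mathbf v)\cosh s_0,\qquad\mathbf a'=\mathbf h'\exp(-s_0\mathbf v')\cosh s_0.$$
The edge has a positive gain, so $\mathbb E[\mathbf f(\mathbf a'-\mathbf a)]>0$ for small $s_0$. The middle arc $\ell((1-s)\mathbf a+s\mathbf a')$, $0\le s\le1$, therefore satisfies (10).

*Step 3: Replacing the paths by traders.* Parametrize each arc by $[0,1]$, cut it into steps of length $\tau$, and introduce a new good at each intermediate point of the path. Consecutive goods $j,k$ form a *link*, which carries the flow $\mathbf f$ of its edge. Let $\mathbf r:=\mathbf h_k/\mathbf h_j$, and let $C$ be a constant that exceeds all values of $|\mathbf f\mathbf h(s)|$. Each link is served by two traders:

- The first sells $\mathbf y:=C+\mathbf f\mathbf h_j/2$ units of $j$, and receives $\mathbf r$ units of $k$ for each.
- The second sells $\mathbf y':=(C-\mathbf f\mathbf h_j/2)\,\mathbf r$ units of $k$, and receives $\mathbf r':=1/\mathbf r$ units of $j$ for each.

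Both quantities are positive, and the net flow is $\mathbf y/\mathbf h_j-\mathbf y'/\mathbf h_k=\mathbf f$. So all markets clear.

We have $\mathbf r=1+\tau\dot{\mathbf h}/\mathbf h+O(\tau^2)$, and $\mathbb E[\dot{\mathbf h}/\mathbf h]=0$ because the arc lies in $\mathcal H$. It follows that $\mathrm{Cov}(\mathbf y,\mathbf r)$ and $\mathrm{Cov}(\mathbf y',\mathbf r')$ are both equal to
$$\frac\tau2\,\mathbb E[\mathbf f\dot{\mathbf h}]+O(\tau^2),$$
uniformly along the arcs. By (10) we may fix $\tau$ so small that all these covariances are positive.

*Step 4: A positive endowment for trader 1.* Give trader 1 an additional $\eta>0$ units of every good other than 0. Change the price of good 0 to $1-\eta\sum_{k\ne0}\mathbf p_k$, so that his income is still 1, and keep his bundle $\mathbf x$. In each state this creates market imbalances of order $\eta$, whose values sum to zero because all budgets balance. The graph of links is connected, so the imbalances can be removed by changes of order $\eta$ in the quantities $\mathbf y$ along a spanning tree. For small $\eta$ all prices, sales, and covariances remain positive.

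*Step 5: Preferences and endowments of the other traders.* Consider a trader who sells $\mathbf y$ units of $j$ for $k$ at the rate $\mathbf r$. Since $\mathrm{Cov}(\mathbf y,\mathbf r)>0$, there is an $\alpha$ with
$$\frac{\mathbb E[\mathbf y]}{\mathbb E[\mathbf y\mathbf r]}<\alpha<\frac1{\mathbb E[\mathbf r]}. \tag{11}$$
Give him the utility $x_j+\alpha x_k$ and a large endowment $W$ of good $j$. His realized utility is $\mathbf U=W+\mathbf y(\alpha\mathbf r-1)$, and (11) gives $\mathbb E[\mathbf U]>W$. Constant shares would give him at most $\max\{W,\alpha W\mathbb E[\mathbf r]\}=W$.

His returns are $\boldsymbol\rho_j=W/\mathbf U$ and $\boldsymbol\rho_k=\alpha\mathbf rW/\mathbf U$. As $W\to\infty$,
$$\mathbb E[\boldsymbol\rho_j]=1-\frac{\mathbb E[\mathbf y(\alpha\mathbf r-1)]}W+O(W^{-2}),\qquad\mathbb E[\boldsymbol\rho_k]\to\alpha\mathbb E[\mathbf r].$$
By (11), both are below 1 for large $W$, and so he is content. The inequalities are strict. They therefore persist when he is also given a sufficiently small amount of every good, which he keeps.

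All endowments are now strictly positive, and each good is desired by someone. In every state the markets clear and the budgets balance, so the outcome arises from a profile of the game. This proves (i) and (ii).

For (iii), consider the two traders of a link, with coefficients $\alpha$ and $\alpha'$. By (11) and Jensen's inequality, $\alpha\alpha'<1/(\mathbb E[\mathbf r]\,\mathbb E[1/\mathbf r])\le1$. Their marginal rates of substitution, $\alpha$ and $1/\alpha'$, thus differ. Each holds both goods, in every state and in expectation, and so a small exchange benefits both. □

**Proof of Theorem 9.** Lemma 4 provides a pair with $\mathbf x\in D(\mathbf q)$ to which Proposition 10 applies. Let the play cycle through the states. Trader 1 has the valuation $\mathbf q$, so all his returns equal 1. The others are content, so their average log-returns over a cycle are negative. The play therefore has no regret.

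Now let $D$ be single-valued. If constant shares $c$ did as well for trader 1 at the given prices, we would have $\mathbf x_k=c_k/\mathbf q_k$ for $k\in K$ in every state. The inequality of the arithmetic and geometric means would then give $\mathbb G[\mathbf q]\cdot\mathbb E[\mathbf x]\ge\sum_{k\in K}c_k=1$, which is false. So all the inequalities in Lemma 2 are strict. □

This also completes the proof of Theorem 3.

## 8. Hannan equilibria

We come now to payoff regrets. In the quasilinear analysis of Hart and Mas-Colell (2015), which builds on Even-Dar et al. (2009), a trader who orders fixed quantities secures the utility of trading at the arithmetic mean of the prices. Under (C), fixed spending shares do the same for the geometric mean, up to the trader's own effect on prices.

Let $\delta:=\max_{i,k}e^i_k$ be the largest share of any good that one trader owns. Put $\Lambda:=\max_{i,j,k}e^i_j/e^i_k$ and $\kappa:=m\Lambda^2\delta$. Replicating the economy $\nu$ times divides $\kappa$ by $\nu$.

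**Theorem 11.** *Let all utilities satisfy (C), and let $\mathbf b$ be an $\varepsilon$-Hannan equilibrium with allocation $\mathbf x$. Then there is a price vector $\pi\gg0$ such that, for every trader $i$,*
$$u^i(\mathbb E[\mathbf x^i])\ \ge\ \mathbb E[u^i(\mathbf x^i)]\ \ge\ \max\left\{u^i(y):\pi\cdot y\le\frac{\pi\cdot e^i}{1+\kappa}\right\}-\varepsilon.$$

**Proof.** The first inequality is concavity. For the second, put $\hat{\mathbf p}_k:=\mathbf p_k+\Lambda\delta$ and $\pi:=\mathbb G[\hat{\mathbf p}]$. Fix a trader $i$ and a bundle $y\gg0$ with $(1+\kappa)\,\pi\cdot y=\pi\cdot e^i$. Let him deviate to the shares $c_k:=\pi_ky_k/(\pi\cdot y)$, and denote the resulting prices and bundle by $\tilde{\mathbf p}$ and $\tilde{\mathbf x}$.

Since $\mu\ge1/\Lambda$ and $\mathbf I^i\le\delta$, Lemma 1 gives $|\tilde{\mathbf p}_k-\mathbf p_k|\le\frac12\|\tilde{\mathbf p}-\mathbf p\|_1\le\Lambda\delta$. Thus $\hat{\mathbf p}-\tilde{\mathbf p}$ is nonnegative, and its coordinates sum to $m\Lambda\delta$. As $\max_ke^i_k\le\Lambda\,\tilde{\mathbf p}\cdot e^i$, we get $\hat{\mathbf p}\cdot e^i\le(1+\kappa)\,\tilde{\mathbf p}\cdot e^i$. Therefore
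$$\tilde{\mathbf x}_k=\frac{c_k\,(\tilde{\mathbf p}\cdot e^i)}{\tilde{\mathbf p}_k}\ \ge\ y_k\,\frac{\pi_k}{\hat{\mathbf p}_k}\,\frac{\hat{\mathbf p}\cdot e^i}{\pi\cdot e^i}.$$
By (1), $\mathbb G[\tilde{\mathbf x}]\ge y$. Condition (C) and monotonicity now give $\mathbb E[u^i(\tilde{\mathbf x})]\ge u^i(y)$, and so $\mathbb E[u^i(\mathbf x^i)]\ge u^i(y)-\varepsilon$. Continuity and monotonicity extend this to the whole budget set. □

Call $x$ a *limit Hannan allocation* of $\mathcal E$ if there are $\varepsilon_\nu$-Hannan equilibria of a sequence of replicas $\mathcal E^\nu$, with $\nu\to\infty$ and $\varepsilon_\nu\to0$, whose expected bundles, averaged over the copies of each trader, converge to $x$.

**Corollary 12.** *(i) If all utilities satisfy (C), the limit Hannan allocations are exactly the Walrasian allocations.*

*(ii) Let $\psi_\gamma(t):=t^{1-\gamma}/(1-\gamma)$, with $\psi_1:=\log$. Consider the economies in which each trader has a utility $\sum_{k\in K^i}a^i_k\psi_{\gamma^i}(x_k)$, with $a^i_k>0$ and $0\le\gamma^i\le\bar\gamma$. The limit Hannan allocations are Walrasian in all these economies if and only if $\bar\gamma\le1$.*

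**Proof.** (i) Walrasian allocations are limit Hannan allocations by Lemma 2. Conversely, let $x$ be a limit Hannan allocation. Normalize the price vectors of Theorem 11 to lie in $\Delta$, and let $\pi$ be a limit point. By concavity, the bound of that theorem also holds for the average bundle of the copies of $i$. Hence $u^i(x^i)\ge u^i(y)$ whenever $\pi\cdot y<\pi\cdot e^i$. Since $\pi\cdot e^i>0$, continuity extends this to the whole budget set. Monotonicity then gives $\pi\cdot x^i\ge\pi\cdot e^i$ for all $i$, and feasibility turns these into equalities.

(ii) If $\bar\gamma\le1$, condition (C) holds. Otherwise take $1<\gamma\le\bar\gamma$ and $u=(1-a)\psi_\gamma(x_1)+a\psi_\gamma(x_2)$, with $0<a<1-1/\gamma$. For the bundles $x'=(1,1)$ and $x=(1,t)$, with their valuations, (L) reads
$$a(t-1)\ge\log(1-a+at^{1-\gamma})+a\gamma\log t.$$
The right-hand side is at least $\log a+(1-\gamma+a\gamma)\log t$, which tends to $+\infty$ as $t\to0$. So (L) fails. Demand is single-valued, and linear utilities belong to the family (take $\gamma^i=0$). Theorem 9 now gives an inefficient limit Hannan allocation. □

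For payoff regrets, some restriction on attitudes to risk is needed even when goods are perfect substitutes.

**Example 13.** *Inefficient Hannan equilibria in large markets where all preferences are linear.*

Let $u=\psi_\gamma(x_1+x_2)$ with any $\gamma>1$, and take four equally likely states. In the first two, $\mathbf q$ is $(H,2H)$ or $(2H,H)$, and the trader buys only the cheaper good. In the other two, $\mathbf q$ is $(1,\eta)$ or $(\eta,1)$, and he buys only the good whose price is 1.

His utilities in the four states sum to $2\psi_\gamma(1/H)+2\psi_\gamma(1)$. Since $\psi_\gamma$ is concave and negative, constant shares give a sum below $2\psi_\gamma(3/(4H))$. Now $\psi_\gamma(1/H)-\psi_\gamma(3/(4H))\to\infty$ as $H\to\infty$. For large $H$ he therefore does strictly better than with any constant shares, whatever $\eta$ is.

Fix such an $H$ and let $\eta\to0$. Then $\mathbb G[\mathbf q]\to0$ while $\mathbb E[\mathbf x]$ stays fixed, so Proposition 10 applies. By Lemma 2, the resulting inefficient play is a Hannan equilibrium of all large replicas. □

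**Remarks.** *(a)* For Nash equilibria, convergence to Walrasian allocations in large markets is classical; see Sahi and Yao (1989). On correlation and sunspots in market games, see Peck and Shell (1991).

*(b)* Not all quasilinear utilities satisfy (L); for instance, $x_1-1/x_2$ does not. Our results thus complement those of Hart and Mas-Colell (2015), whose traders order quantities rather than choose spending shares. The domain in Theorem 3 is maximal for the regrets of Section 3.1, and other forms of orders may have other maximal domains.

*(c)* For payoff regrets we have shown that (C) is sufficient and that, with single-valued demand and linear traders allowed, (L) is necessary. We have not determined the exact cardinal condition for general utilities.

## References

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pac. J. Math. 6, 1–8.

Brânzei, S., Devanur, N., Rabani, Y., 2021. Proportional dynamics in exchange economies. In: Proceedings of the 22nd ACM Conference on Economics and Computation.

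Chen, X., Paparas, D., Yannakakis, M., 2017. The complexity of non-monotone markets. J. ACM 64 (3).

Cheung, Y.K., Cole, R., Tao, Y., 2025. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852.

Cole, R., Tao, Y., 2016. Large market games with near optimal efficiency. In: Proceedings of the 17th ACM Conference on Economics and Computation.

Debreu, G., 1959. Theory of Value. Wiley.

Even-Dar, E., Mansour, Y., Nadav, U., 2009. On the convergence of regret minimization dynamics in concave games. In: Proceedings of the 41st ACM Symposium on Theory of Computing, pp. 523–532.

Gul, F., Stacchetti, E., 1999. Walrasian equilibrium with gross substitutes. J. Econ. Theory 87, 95–124.

Hannan, J., 1957. Approximation to Bayes risk in repeated play. In: Contributions to the Theory of Games, vol. III. Princeton University Press, pp. 97–139.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

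Hart, S., Mas-Colell, A., 2015. Markets, correlation, and regret-matching. Games Econ. Behav. 93, 42–58.

Jain, K., 2007. A polynomial time algorithm for computing an Arrow–Debreu market equilibrium for linear utilities. SIAM J. Comput. 37, 303–318.

Kolumbus, Y., Levy, M., Nisan, N., 2023. Asynchronous proportional response dynamics: convergence in markets with adversarial scheduling. In: Advances in Neural Information Processing Systems 36.

Nenakov, E.I., Primak, M.E., 1983. One algorithm for finding solutions of the Arrow–Debreu model. Kibernetika 3, 127–128.

Peck, J., Shell, K., 1991. Market uncertainty: correlated and sunspot equilibria in imperfectly competitive economies. Rev. Econ. Stud. 58, 1011–1029.

Sahi, S., Yao, S., 1989. The non-cooperative equilibria of a trading economy with complete markets and consistent prices. J. Math. Econ. 18, 325–346.

Shapley, L., Shubik, M., 1977. Trade using one commodity as a means of payment. J. Polit. Economy 85, 937–968.

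Wu, F., Zhang, L., 2007. Proportional response dynamics leads to market equilibrium. In: Proceedings of the 39th ACM Symposium on Theory of Computing.

Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of the 20th International Conference on Machine Learning, pp. 928–936.
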